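# A Globally and Superlinearly Convergent Newton Method for Metrically Regular Generalized Complementarity Problems over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic Newton method for the generalized complementarity problem over an arbitrary polyhedral cone, with continuously differentiable data $F,G:\mathbb R^n\to\mathbb R^m$. If the problem is metrically regular at one accumulation point, the whole sequence converges superlinearly to a solution. No monotonicity or rank condition on the cone is needed, and when $n>m$ the solutions need not be isolated. When $m=n$, all but finitely many iterations solve a single linear system. Under uniform metric regularity, with bounded and Lipschitz Jacobians, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ linear solves. The constant is polynomial in the number of constraints, a condition number of the problem, an angle condition number of the cone, and the scaled initial residual. The main tool is a procedure that solves the nonconvex Newton subproblem exactly.

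## 1. Introduction

Let $F,G:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, let $A\in\mathbb R^{s\times m}$, and consider the polyhedral cone and its dual,

$$\mathcal K=\{u\mid Au\ge0\},\qquad \mathcal K^*=\{A^T\lambda\mid\lambda\ge0\}.$$

Equality constraints are written as pairs of inequalities. The generalized complementarity problem (GCP) asks for $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^*,\qquad F(x)^TG(x)=0. \tag{1}$$

Equivalently, $W(x)\in\Gamma$, where

$$W=(F,G),\qquad \Gamma=\{(u,v)\in\mathcal K\times\mathcal K^*\mid u^Tv=0\}.$$

The set $\Gamma$ is a union of convex pieces, one for each face of $\mathcal K$, so it may have exponentially many pieces.

Most methods for (1) introduce multipliers and minimize a merit function [1, 2]. Ma, Sheng, and Yin [3] gave a smoothing Newton method for $m=n$ that solves one linear system per iteration. To make that system solvable, they assume that $G'(x)F'(x)^{-1}$ is positive definite and that the equality constraints are independent. They prove that accumulation points are solutions. Their main result, Theorem 8, gives superlinear convergence if, in addition, the solution set is nonempty and bounded and all generalized Jacobians of their reformulation are nonsingular at an accumulation point. The last condition forces the multiplier to be unique.

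Other work weakens these assumptions in different ways. Error bounds can replace nonsingularity in the local analysis [4, 5], with global convergence in [4] coming from monotonicity. Without monotonicity, Ralph's path search [6] converges globally when the linearizations have uniformly Lipschitz inverses, but it relies on pivoting and has no polynomial bound. For the orthant, Dussault, Frappier, and Gilbert [7] globalize the Newton-min method through convex subproblems. Under metric regularity, a locally fast Newton sequence is known to exist [8, Chapter 6], but computing it requires suitable solutions of nonconvex subproblems. Projection methods [9] converge locally and linearly under a similar condition, given projections onto $\Gamma$. For linear problems over the orthant with sufficient matrices, interior point bounds are polynomial in the handicap and the input length; see [10] for a recent advance.

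We assume only metric regularity of $x\mapsto W(x)-\Gamma$ (Definition 2) and prove the following.

1. If one accumulation point is regular, the whole sequence converges Q-superlinearly to a solution, and Q-quadratically if $W'$ is locally Lipschitz. The number of linear solves per iteration stays bounded (Theorem 12). The case $n>m$ is included.
2. If moreover $m=n$, each late iteration solves one linear system. In the setting of [3], this removes the rank, boundedness, and nonsingularity assumptions (Corollary 13).
3. Under uniform regularity and smoothness (Assumption 14), the total number of linear solves is $O(\log\log(1/\varepsilon))$, with a constant polynomial in $s$, two condition numbers, and the scaled initial residual. Affine problems that are regular everywhere are solved exactly, at a cost independent of the constant terms (Theorem 15).

To our knowledge, no such bound was known for nonmonotone problems over general polyhedral cones. There are three limitations. Early iterations, and all iterations when $n>m$, may need many linear solves. The polynomial has high degree. Finally, the error bound results [4, 5] cover some nonregular problems that we do not.

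Several ingredients are borrowed. Our merit function is of the type used in [1], and second-order information is known to strengthen the stationarity obtained from complementarity penalties [11]. Our rounding step is modeled on pipage rounding [12]. Combining gradient steps with least squares steps, and showing that variables become permanently positive, follows the work of Fujishige, Kitahara, and Végh [13] on convex minimum-norm problems. The damping is a form of path search [6], and the final active-set step follows [4, 14]. The new point is Lemma 8: after rounding, metric regularity alone forces a fixed fraction of decrease, even though the merit function is nonconvex.

Section 2 describes the regularity condition. Section 3 presents the subproblem solver and the algorithm. Section 4 proves the convergence results, and Section 5 concludes.

Norms are Euclidean or spectral, and $e_i$ is the $i$th unit vector. The rows $a_1^T,\dots,a_s^T$ of $A$ are scaled to unit length, so $\|A\|\le\sqrt s$. For $u\in\mathcal K$, put $I(u)=\{i\mid a_i^Tu=0\}$ and $\mathcal L(u)=\{f\mid a_i^Tf=0,\ i\in I(u)\}$. A *linear solve* is the computation of a least squares solution or an orthogonal projector from one singular value decomposition of a matrix with $O(n+m+s)$ rows and columns, possibly discarding small singular values. All computations are exact.

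## 2. Preliminaries

For $\gamma\in\Gamma$, let $\mathcal N(\gamma)$ be the regular normal cone. It consists of all $\xi$ with $\xi^T(\gamma'-\gamma)\le o(\|\gamma'-\gamma\|)$ for $\gamma'\in\Gamma$. The following description is a form of a result of Dontchev and Rockafellar [15].

**Lemma 1.** *For $\gamma=(u,v)\in\Gamma$,*

$$\mathcal N(\gamma)=\{(\rho v-\hat v,\ \rho u-\hat u)\mid \rho\ge0,\ \hat u\in\mathcal K\cap v^\perp,\ \hat v\in\mathcal K^*\cap u^\perp\}. \tag{2}$$

*Proof.* If $\xi$ has the stated form and $\gamma'=(u',v')\in\Gamma$, then

$$\xi^T(\gamma'-\gamma)\le\rho(v^Tu'+u^Tv')=-\rho(u'-u)^T(v'-v),$$

so $\xi\in\mathcal N(\gamma)$.

Conversely, let $(\xi_1,\xi_2)\in\mathcal N(\gamma)$. Since $(\mathcal K\cap v^\perp)\times\{v\}\subset\Gamma$, the vector $\xi_1$ is normal to the polyhedron $\mathcal K\cap v^\perp$ at $u$. Hence $\xi_1=\rho v-\hat v$ with $\rho\in\mathbb R$ and $\hat v\in\mathcal K^*\cap u^\perp$. Adding positive multiples of $v$ to $\hat v$ shows that every larger $\rho$ also works. The same argument applies to $\xi_2$, and we take a common $\rho\ge0$. ∎

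**Definition 2.** A pair $(x,\gamma)\in\mathbb R^n\times\Gamma$ is *regular*, with constants $\sigma,\tau>0$, if

$$\|W'(x)^T\xi\|\ge\sigma\|\xi\|\quad\text{for all }\xi\in\mathcal N(\gamma'),\ \gamma'\in\Gamma,\ \|\gamma'-\gamma\|\le\tau. \tag{3}$$

By the Mordukhovich criterion [16, Theorem 9.43 and Example 9.44], the pair is regular exactly when $W(\cdot)-\Gamma$ is metrically regular at $x$ for the value $W(x)-\gamma$.

**Lemma 3.** *Let $m=n$ and $\gamma=(u,v)\in\Gamma$.*

*(i) If $F'(x)$ is nonsingular and $G'(x)F'(x)^{-1}$ is positive definite, then $(x,\gamma)$ is regular.*

*(ii) If (3) holds, then $\sigma\|d\|\le\operatorname{dist}\big(W'(x)d,\ \mathcal L(u)\times\mathcal L(u)^\perp\big)$ for all $d$.*

*Proof.* (i) Every vector in (2) satisfies $\xi_1^T\xi_2=\hat v^T\hat u\ge0$. Put $M=G'(x)F'(x)^{-1}$. If $W'(x)^T\xi=0$, then $\xi_1=-M^T\xi_2$, so $\xi_1^T\xi_2<0$ unless $\xi=0$. Compactness of $\{\xi\mid\|\xi\|=1,\ \xi_1^T\xi_2\ge0\}$ gives (3).

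(ii) Put $\gamma'=(u,\ v+t\sum_{i\in I(u)}a_i)\in\Gamma$ with $t>0$ small. Taking $\rho$ large in (2) shows that $\mathcal N(\gamma')$ contains the $n$-dimensional space $\mathcal L(u)^\perp\times\mathcal L(u)$. The restriction of $W'(x)^T$ to this space is a square operator with least singular value at least $\sigma$. The same holds for its adjoint, which is the assertion. ∎

Regularity does not prevent the usual merit functions from having stationary points that are not solutions.

**Example 4.** Let $\mathcal K=\mathbb R^2_+$, $F(x)=(x_1,x_2)$, and $G(x)=(x_3,\ x_1-x_2+x_3-1)$. The kernel of $W'^T$ is spanned by $\xi_1=\xi_2=(1,-1)$. By (2), the two parts of a normal cannot both be positive in the same coordinate. Hence every pair is regular.

The Fischer–Burmeister merit function and the implicit Lagrangian are both invariant under exchanging $x_1$ and $x_3$, and both are coercive on the plane $x_1=x_3$. Their minimizers on this plane are therefore stationary points in $\mathbb R^3$. The plane contains no solution.

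**Example 5.** Let $A$ have the unscaled rows $(1,0,1)$, $(-1,0,1)$, $(0,1,1)$, $(0,-1,1)$. Let $F(x)=x$ and $G(x)=Mx+c$, where

$$M=\begin{pmatrix}-1&-5&0\\6&-3&0\\0&0&6\end{pmatrix},\qquad c=(110,-730,122).$$

For suitable bases $Z$ of the spans of the faces of $\mathcal K$, the determinant of $Z^TMZ$ is $1$ or $3$ on edges, $15$ or $27$ on facets, and $198$ on $\mathcal K$. By Robinson's theorem [17], positivity of these determinants implies that the solution is unique and Lipschitz in $c$. Hence every pair is regular.

At $x=(80,-50,50)$ and $\lambda=(312,40,-5,75)$, the Fischer–Burmeister values of the pairs $(\lambda_i,(Ax)_i)$ are $(104,-40,-10,50)$, and $G(x)-A^T\lambda=(8,-20,0)$. Direct differentiation shows that this residual is orthogonal to the range of its Jacobian. The point is thus stationary for the squared residual, and the Newton equation of [3] has no solution there for smoothing parameters in $(0,5]$.

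We measure the description of the cone by the parameter of Brunsch and Röglin [18]:

$$\delta=\min\{\operatorname{dist}(a_i,\operatorname{span}\{a_j\}_{j\in I})\mid I\subset\{1,\dots,s\},\ a_i\notin\operatorname{span}\{a_j\}_{j\in I}\}.$$

For the orthant $\delta=1$. If $A$ is totally unimodular before scaling, then $\delta\ge1/m$. The algorithm does not need to know $\delta$. Put $h=\sqrt s/\delta$. We use the following version of Hoffman's bound.

**Lemma 6.** *For $u\in\mathbb R^m$ and $y\in\mathbb R^s_+$, there is $\bar u\in\mathcal K$ such that $a_i^T\bar u=0$ whenever $y_i=0$, and $\|u-\bar u\|\le h\|Au-y\|$.*

*Proof.* Let $\bar u$ be the projection of $u$ onto the face of $\mathcal K$ defined by these equations. By Carathéodory's theorem, $u-\bar u=\sum_ic_ia_i$, where the rows used are independent and active at $\bar u$, and $c_i\le0$ whenever $y_i>0$. Independence gives $\delta|c_i|\le\|u-\bar u\|$. Therefore

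$$\|u-\bar u\|^2=\sum_ic_ia_i^Tu\le\sum_ic_i(a_i^Tu-y_i)\le h\|u-\bar u\|\,\|Au-y\|.\qquad∎$$

## 3. Algorithm and Preliminary Results

We first treat the Newton subproblem. Its data are a matrix $J\in\mathbb R^{2m\times n}$ with $\|J\|\le1$, a vector $b\in\mathbb R^{2m}$, and a point $\gamma^0=(u^0,A^T\lambda^0)\in\Gamma$ with $\lambda^0\ge0$. We seek a short $d$ with

$$\gamma^0+b+Jd\in\Gamma. \tag{4}$$

Fix a parameter $N\ge2$. For $z=(d,u,y,\lambda)$ in $\mathcal Z=\mathbb R^n\times\mathbb R^m\times\mathbb R^s_+\times\mathbb R^s_+$, define

$$(p,q)=\gamma^0+b+Jd-(u,A^T\lambda),\qquad H(z)=\big(p,\ q,\ N^2(Au-y)\big),$$

$$\Psi(z)=\tfrac12\|H(z)\|^2+Ny^T\lambda,\qquad\omega(z)=\sqrt{2\Psi(z)}.$$

A zero of $\Psi$ solves (4). Let $E$ be the linear part of the affine map $H$. We call $z$ *rounded* if

$$\lambda_i>0\ \Longrightarrow\ a_i\in\operatorname{span}\{a_j\mid y_j=0\}. \tag{5}$$

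Every point with $y^T\lambda=0$ is rounded.

**Procedure 7.** Start from $z^0=(0,u^0,Au^0,\lambda^0)$. Perform at most $s+1$ phases, each consisting of Steps 1–4. Report failure if none of them stops.

*Step 1 (stabilize).* Let $V$ be the space of directions that vanish on the zero coordinates of $(y,\lambda)$. Form the pseudoinverse of $E|_V$ after discarding singular values below $N^{-5}$, and apply it to $-H(z)$ to obtain $\Delta z\in V$. If a positive coordinate of $(y,\lambda)$ reaches zero on the segment $[z,z+\Delta z]$, move to the first such point and repeat Step 1. Otherwise move to $z+\Delta z$.

*Step 2 (test).* If $H(z)=0$, stop. Report success if $\|d\|\le N^6\|b\|$, and failure otherwise.

*Step 3 (descend and round).* Perform $\lceil22N^9\ln N\rceil$ cycles, each consisting of (a) and (b).

(a) Replace $z$ by the projection $z^+$ of $z-N^{-5}\nabla\Psi(z)$ onto $\mathcal Z$.

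(b) While some $i$ violates (5), do the following. Project $a_i$ onto the orthogonal complement of $\{a_j\mid y_j=0\}$, and normalize the result to a unit vector $f$. Choose the sign of $\Delta z=\pm(0,f,Af,-e_i)$ so that $\nabla\Psi(z)^T\Delta z\le0$. Move along $\Delta z$ as far as $\mathcal Z$ permits.

*Step 4 (clean).* Set $y_i=0$ for every $i$ with $\lambda_i>0$.

In (b) we have $a_i^Tf\ge\delta$, so either $y_i$ or $\lambda_i$ decreases and the move is finite. It preserves all zero coordinates of $(y,\lambda)$ and creates a new one. Thus (b) makes at most $2s$ moves.

Each phase begins with $y^T\lambda=0$, and hence with at most $s$ positive coordinates in $(y,\lambda)$. So Step 1 preserves complementarity and makes at most $s+1$ moves. For every $N\ge2$, the procedure therefore uses $O(s^2N^9\log N)$ linear solves. On success it returns a solution of (4).

For the analysis, suppose that for some $\kappa\ge1$,

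$$N\ge20\max\{\kappa,\ s/\delta\}. \tag{6}$$

Then $1\le\sqrt s\le h\le N/20$, and

$$\|E\|^2\le(1+s)(1+N^4)\le4sN^4,\qquad\|\nabla^2\Psi\|\le\|E\|^2+N\le N^5. \tag{7}$$

We use regularity at a point $\gamma\in\Gamma$ in the form

$$\|\xi\|\le\kappa\|J^T\xi\|\quad\text{for all }\xi\in\mathcal N(\gamma). \tag{8}$$

**Lemma 8.** *Assume (6), and let $z\in\mathcal Z$ be rounded.*

*(i) Suppose that (8) holds at every $\gamma\in\Gamma$ within distance $\omega(z)$ of $(u,A^T\lambda)$. Then one cycle of Step 3 leads to a rounded point $z'$ with*

$$\Psi(z')\le(1-N^{-9})\Psi(z),\qquad\|z'-z\|\le\tfrac14N^5\big(\omega(z)-\omega(z')\big).$$

*(ii) Step 4, applied to $z$, moves it by at most $\omega(z)$ and multiplies $\omega$ by at most $N^2$.*

*Proof.* (i) Put $g=N^5(z-z^+)=(g_d,g_u,g_y,g_\lambda)$ and $\zeta=N^4(Au-y)$. By the definition of $z^+$, there are $\alpha,\beta\ge0$ with $\alpha^Ty^+=\beta^T\lambda^+=0$ and $\nabla\Psi(z)=g+(0,0,\alpha,\beta)$. In components,

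$$J^T(p,q)=g_d,\quad A^T\zeta-p=g_u,\quad N\lambda-\zeta=g_y+\alpha,\quad Ny-Aq=g_\lambda+\beta. \tag{9}$$

By (7),

$$D:=\Psi(z)-\Psi(z^+)\ge\nabla\Psi(z)^T(z-z^+)-\tfrac12N^5\|z-z^+\|^2\ge\frac{\|g\|^2}{2N^5}+\alpha^Ty. \tag{10}$$

Write $\nu=\|Au-y\|$ and $\theta=\nu+\|g\|/N$. We show that $\Psi(z)\le N^9D$.

*Construction of a normal close to $(p,q)$.* Let $\tilde y=\min(y,y^+)$ and $\tilde\lambda=\min(\lambda,\lambda^+)$, componentwise. Lemma 6 applied to $(u,\tilde y)$ gives $\bar u\in\mathcal K$ with

$$\|u-\bar u\|\le h(\nu+\|z-z^+\|)\le h\theta. \tag{11}$$

The vector $A\bar u$ vanishes wherever $y$ or $y^+$ does. Using (5) and $\alpha^Ty^+=0$, we get

$$\lambda^TA\bar u=\alpha^TA\bar u=0. \tag{12}$$

By (9), $A(Nu-q)-\beta=N(Au-y)+g_\lambda$. So Lemma 6 applied to $(Nu-q,\beta)$ gives $\hat u\in\mathcal K$ with

$$\|Nu-q-\hat u\|\le hN\theta,\qquad\tilde\lambda^TA\hat u=0.$$

The second relation holds because $\tilde\lambda_i>0$ implies $\beta_i=0$.

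Put $\bar v=A^T\tilde\lambda$ and $\hat v=A^T\alpha$. Then $(\bar u,\bar v)\in\Gamma$, and Lemma 1 gives

$$\xi:=(N\bar v-\hat v,\ N\bar u-\hat u)\in\mathcal N(\bar u,\bar v).$$

Both $\nu$ and $\|z-z^+\|$ are at most $\omega(z)/N^2$, the latter by (10) and $\Psi(z^+)\ge0$. By (11), the point $(\bar u,\bar v)$ is thus within $\omega(z)$ of $(u,A^T\lambda)$, and (8) applies to $\xi$. From (9),

$$p-\xi_1=NA^T(\lambda-\tilde\lambda)-A^Tg_y-g_u,\qquad q-\xi_2=N(u-\bar u)-(Nu-q-\hat u).$$

These vectors have norms at most $3hN\theta$ and $2hN\theta$. Since $\|J\|\le1$ and $\|J^T(p,q)\|\le N\theta$, we obtain

$$\|(p,q)\|\le\kappa(N\theta+5hN\theta)+5hN\theta\le11\kappa hN\theta\le N^3\theta/30. \tag{13}$$

*The remaining terms of $\Psi$.* Multiply the second equation of (9) by $u-\bar u$ and the third by $y-A\bar u$, and add. By (12),

$$N^4\nu^2+Ny^T\lambda=(p+g_u)^T(u-\bar u)+g_y^T(y-A\bar u)+\alpha^Ty.$$

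Here $\|y-A\bar u\|\le\nu+\sqrt s\,h\theta\le2h^2\theta$. By (11) and (13), the right side is at most

$$14\kappa h^2N\theta^2+\alpha^Ty\le\tfrac14N^4\theta^2+\alpha^Ty.$$

Since $\frac12N^4\theta^2\le N^4\nu^2+N^2\|g\|^2$, inequality (10) yields

$$\tfrac14N^4\theta^2+Ny^T\lambda\le N^2\|g\|^2+\alpha^Ty\le2N^7D.$$

Together with (13), this gives

$$\Psi(z)\le\Big(\frac{N^6}{1800}+\frac{N^4}{2}\Big)\theta^2+Ny^T\lambda\le\frac{N^2}{2}\Big(\tfrac14N^4\theta^2+Ny^T\lambda\Big)\le N^9D.$$

*Rounding.* A direction $\Delta z$ in (b) has $\|E\Delta z\|^2=2$ and $\|\Delta z\|^2\le3s$. Along it, $\Psi$ is a quadratic with nonpositive linear coefficient and with leading coefficient

$$1-Na_i^Tf\le1-N\delta\le-19s.$$

Each rounding move therefore lowers $\Psi$ by at least six times its squared length. This proves the first inequality of (i).

By (10), the gradient move also lowers $\Psi$ by at least six times its squared length. A cycle has at most $3s$ moves. With $\omega=\omega(z)$ and $\omega'=\omega(z')$, the Cauchy–Schwarz inequality gives

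$$\|z'-z\|\le\tfrac12\sqrt s\,\sqrt{\omega^2-\omega'^2}.$$

Since $\omega^2-\omega'^2\ge N^{-9}\omega^2$, we have $\sqrt{\omega^2-\omega'^2}\le2N^{9/2}(\omega-\omega')$. Now use $\sqrt s\le\sqrt N/4$.

(ii) Apply Lemma 6 to $(u,y)$. By (5), the resulting $A\bar u$ vanishes on the support of $\lambda$. Hence Step 4 changes $y$ by at most

$$\|y-A\bar u\|\le2h^2\|Au-y\|\le\omega(z)/200.$$

Afterwards $y^T\lambda=0$, and $\|H\|\le(1+N^2/200)\,\omega(z)\le N^2\omega(z)$. ∎

**Theorem 9.** *Assume (6), and suppose that (8) holds at every $\gamma\in\Gamma$ with $\|\gamma-\gamma^0\|\le N^7\|b\|$. Then Procedure 7 succeeds.*

*Proof.* Consider Step 1. Let $U$ be the projector onto the span of the retained left singular vectors. Then $H(z+t\Delta z)=(I-tU)H(z)$ and $\|\Delta z\|\le N^5\|H(z)\|$. So $\|H\|$ does not increase. At the end of Step 1 we have $UH(z)=0$, and therefore

$$|H(z)^TE\,\Delta|\le N^{-5}\|H(z)\|\,\|\Delta\|\quad\text{for all }\Delta\in V. \tag{14}$$

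Suppose a phase begins with $\omega=r$ and that Lemma 8(i) applies to its cycles. Step 1 moves $z$ by at most $(s+1)N^5r\le N^6r/10$. Step 3 moves it by at most $N^5r/4$ and multiplies $\omega$ by at most $N^{-11}$. By Lemma 8(ii), these displacements and that of Step 4 add up to at most $N^6r/4$, and the phase ends with $\omega\le N^{-9}r$. The total displacement in this phase and all later ones is thus at most

$$\tfrac12N^6r. \tag{15}$$

Initially $r=\|b\|$. By induction over the cycles, each cycle starts with $\|z-z^0\|\le\frac12N^6\|b\|$ and $\omega(z)\le\|b\|$. The points $\gamma$ needed in Lemma 8(i) then lie within $(\frac12\sqrt sN^6+1)\|b\|\le N^7\|b\|$ of $\gamma^0$. So the lemma does apply throughout, and the length test in Step 2 is met.

It remains to show that some phase stops. Consider one that does not. Let $z$ and $z'$ be its points after Steps 1 and 3, and put $r=\|H(z)\|>0$. Then

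$$\|z'-z\|\le\tfrac14N^5r,\qquad\|H(z')\|\le\omega(z')\le N^{-11}r.$$

Write $z'-z=\Delta_1+\Delta_2$ with $\Delta_1\in V$ and $\Delta_2\in V^\perp$. Take the inner product of $H(z')=H(z)+E\Delta_1+E\Delta_2$ with $H(z)$. By (14),

$$\|E\Delta_2\|\ge r-\tfrac14r-N^{-11}r\ge\tfrac12r.$$

The vector $\Delta_2$ has at most $2s$ nonzero entries. By (7), some coordinate of $(y,\lambda)$ is zero at $z$ and at least $r/(6sN^2)>N^{-3}r$ at $z'$.

By Lemma 8(ii) and (15), all later displacement is at most $N^{-11}r+\frac12N^6N^{-9}r\le N^{-3}r$. This coordinate is therefore positive after every later Step 1 and Step 4. In particular, different phases produce different such coordinates.

If none of the $s+1$ phases stopped, the final point would have $s+1$ positive coordinates in $(y,\lambda)$. This contradicts $y^T\lambda=0$. ∎

We now state the Newton method. Its iterates are $w^k=(x^k,\gamma^k)$, where $\gamma^k=(u^k,A^T\lambda^k)\in\Gamma$, $\lambda^k\ge0$, and the rows indexed by the support of $\lambda^k$ are independent. Write

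$$r^k=W(x^k)-\gamma^k,\qquad R_k=\|r^k\|,\qquad\phi_k(d)=\|W(x^k+d)-W(x^k)-W'(x^k)d\|.$$

**Algorithm 10.**

*Step 1.* Choose $x^0$ and $(u^0,\lambda^0)$ as above, for instance $u^0=0$ and $\lambda^0=0$. Set $k=0$.

*Step 2.* If $R_k=0$, stop.

*Step 3 (only if $m=n$).* Put $I_k=\{i\mid a_i^Tu^k\le\sqrt{R_k}\}$ and $S_k=\{i\mid\lambda_i^k>\sqrt{R_k}\}$. Find a solution $(d,u,\lambda)$ of the linear least squares problem

$$\mu_k=\min\big\{\|W(x^k)+W'(x^k)d-(u,A^T\lambda)\|\ \big|\ a_i^Tu=0\ (i\in I_k),\ \lambda_i=0\ (i\notin S_k)\big\}. \tag{16}$$

If $Au\ge0$, $\lambda\ge0$, and $\mu_k\le2\phi_k(d)\le R_k/3$, set $t=1$ and go to Step 5.

*Step 4.* Set $N=2$, $\Delta=R_0$, and $\ell_k=\|W'(x^k)\|$, taking $\ell_k=1$ if this norm is zero. Repeat the following trial.

Put $t=\min\{1,\Delta/R_k\}$. Run Procedure 7 from $(u^k,\lambda^k)$ with $J=W'(x^k)/\ell_k$ and $b=tr^k$. If it fails, replace $(N,\Delta)$ by $(2N,2^{-8}\Delta)$. If it succeeds with output $(\tilde d,u,y,\lambda)$, put $d=\tilde d/\ell_k$ and test

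$$\|W(x^k+d)-(u,A^T\lambda)\|\le(1-t/2)R_k. \tag{17}$$

If (17) holds, go to Step 5. Otherwise halve $\Delta$.

*Step 5.* Set $x^{k+1}=x^k+d$ and $\gamma^{k+1}=(u,A^T\lambda)$. After Step 3, take $\lambda^{k+1}=\lambda$. After Step 4, obtain $\lambda^{k+1}$ from $\lambda$ by Carathéodory reduction, which takes at most $s$ linear solves. Increase $k$ and return to Step 2.

Since $S_k\subset I(u^k)\subset I_k$, an accepted Step 3 also gives $\gamma^{k+1}\in\Gamma$. The next result shows that an iteration from a regular pair is well defined.

**Lemma 11.** *Let $R_k>0$, let $w^k$ be regular with constants $\sigma,\tau$, and let $\|W'(x^k)\|\le\ell$. Put*

$$\bar N=2\max\{20\ell/\sigma,\ 20s/\delta,\ 256R_0/\tau\},\qquad C=\bar N^6/\sigma.$$

*Choose $\bar\Delta\in(0,R_0]$ such that $\phi_k(d)\le\|d\|/(2C)$ whenever $\|d\|\le C\bar\Delta$, and put $\Delta_*=\bar N^{-8}\bar\Delta$.*

*Then Step 4 makes at most $1+\log_2(R_0/\Delta_*)$ trials, all with $N\le\bar N$. With $C_1=2(2+C+\ell C)$,*

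$$R_{k+1}\le R_k-\tfrac12\min\{R_k,\Delta_*\},\qquad\|w^{k+1}-w^k\|\le C_1(R_k-R_{k+1}). \tag{18}$$

*If $R_k\le\Delta_*$, the accepted step $d$ satisfies*

$$\|d\|\le CR_k,\qquad R_{k+1}\le3\phi_k(d). \tag{19}$$

*Proof.* By (2), $\mathcal N(\gamma^k)\ne\{0\}$, so $\|W'(x^k)\|\ge\sigma$. Throughout Step 4 we have $N^8\Delta\le256R_0$, and hence $N^7\|b\|\le256R_0/N$. Theorem 9 with $\kappa=\ell/\sigma$ shows that the procedure succeeds whenever $N\ge\bar N/2$. Thus $N\le\bar N$ in all trials.

A successful call gives $\gamma=(u,A^T\lambda)$ with

$$\gamma=\gamma^k+tr^k+W'(x^k)d,\qquad\|d\|\le CtR_k,\qquad\|W(x^k+d)-\gamma\|\le(1-t)R_k+\phi_k(d).$$

As $tR_k\le\Delta$, test (17) can fail only when $\Delta>\bar\Delta$. The failures of the procedure together divide $\Delta$ by at most $(\bar N/2)^8$. So $\Delta\ge\Delta_*$ throughout. Every unsuccessful trial at least halves $\Delta$, which bounds the number of trials.

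Suppose instead that Step 3 is accepted. Then $R_{k+1}\le\mu_k+\phi_k(d)\le3\phi_k(d)\le R_k/2$. Both $\gamma^k$ and $\gamma^{k+1}$ lie in $\mathcal L(u^k)\times\mathcal L(u^k)^\perp$, and

$$\|W'(x^k)d-(\gamma^{k+1}-\gamma^k)\|\le\mu_k+R_k\le2R_k.$$

Lemma 3(ii) gives $\|d\|\le2R_k/\sigma\le CR_k$.

In both cases, $R_k-R_{k+1}\ge tR_k/2$, $\|d\|\le CtR_k$, and $\|\gamma^{k+1}-\gamma^k\|\le(2+\ell C)tR_k$. Also $tR_k\ge\min\{R_k,\Delta_*\}$. This proves (18). If $R_k\le\Delta_*$, then $t=1$, and (19) follows. ∎

## 4. Global and Superlinear Convergence

**Theorem 12.** *Suppose that Algorithm 10 generates an infinite sequence $\{w^k\}$ with a regular accumulation point $w^*=(x^*,\gamma^*)$. Then:*

*(i) $x^*$ solves the GCP, $\gamma^*=W(x^*)$, and the whole sequence converges to $w^*$.*

*(ii) $\|w^{k+1}-w^*\|=o(\|w^k-w^*\|)$. If $W'$ is Lipschitz near $x^*$, then $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2)$.*

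*(iii) The number of linear solves per iteration is bounded. If $m=n$, then Step 3 is accepted for all large $k$, so these iterations solve only the linear system for (16).*

*Proof.* (i) Since $W'$ is continuous, there is a ball $\mathcal B$ about $w^*$ in which the constants of Lemma 11 can be chosen independently of the iterate. The sequence $R_k$ decreases to some $R_\infty\ge0$. Choose $k_0$ such that $\|w^{k_0}-w^*\|+C_1(R_{k_0}-R_\infty)$ is less than the radius of $\mathcal B$.

By (18) and induction, all later iterates lie in $\mathcal B$, and the sequence has finite length. It therefore converges to $w^*$. The first inequality in (18) forces $R_\infty=0$, so $W(x^*)=\gamma^*\in\Gamma$.

(ii) Summing (18), and using that $W$ is locally Lipschitz, we get for large $k$

$$\|w^k-w^*\|\le C_1R_k,\qquad R_k=O(\|w^k-w^*\|). \tag{20}$$

Eventually (19) applies. It gives $R_{k+1}=o(R_k)$, and $R_{k+1}=O(R_k^2)$ in the Lipschitz case. Now use (20).

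(iii) The first assertion follows from Lemma 11. Let $m=n$ and write $\gamma^*=(u^*,v^*)$. By (20), $I_k=I(u^*)$ for large $k$.

For large $k$, the support of $\lambda^k$ is a set that occurs infinitely often. Hence $v^*=A^T\lambda^*$ for a unique $\lambda^*\ge0$ supported in that set. The vector $\lambda^*$ may depend on $k$, but it takes only finitely many values. Independence of the rows and (20) give $\|\lambda^k-\lambda^*\|=O(R_k)$. So $S_k$ is the support of $\lambda^*$ for large $k$.

By Lemma 3(ii) and independence, the map

$$(d,u,\lambda)\mapsto W'(x^*)d-(u,A^T\lambda)$$

is injective on the feasible subspace of (16). There are finitely many such subspaces. The least singular value of the operator in (16) is thus bounded away from zero for large $k$.

The point $(x^*-x^k,u^*,\lambda^*)$ is feasible for (16), with objective value $\phi_k^*:=\phi_k(x^*-x^k)=o(R_k)$. It follows that $\mu_k\le\phi_k^*$ and that the solution of (16) satisfies

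$$\|(x^k+d,u,\lambda)-(x^*,u^*,\lambda^*)\|=O(\phi_k^*).$$

The inequalities $a_i^Tu^*>0$ for $i\notin I_k$ and $\lambda_i^*>0$ for $i\in S_k$ are therefore preserved, so $Au\ge0$ and $\lambda\ge0$.

Finally, $\phi_k$ is Lipschitz with constant $o(1)$ on balls of radius $O(R_k)$ about the origin. Hence $|\phi_k(d)-\phi_k^*|\le o(1)\phi_k^*$. For large $k$ we conclude that $\mu_k\le\phi_k^*\le2\phi_k(d)\le R_k/3$, and Step 3 is accepted. ∎

**Corollary 13.** *Let $m=n$. Suppose that $F'(x)$ is nonsingular and $G'(x)F'(x)^{-1}$ is positive definite for every $x$. Then Algorithm 10 is well defined for every polyhedral cone. If it does not stop at a solution and $\{x^k\}$ has an accumulation point, all conclusions of Theorem 12 hold.*

*Proof.* Every pair is regular by Lemma 3(i), so Lemma 11 applies at every iterate. Since $\|W(x^k)-\gamma^k\|\le R_0$, an accumulation point of $\{x^k\}$ yields one of $\{w^k\}$. ∎

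Under a uniform hypothesis, we need not assume that a solution or an accumulation point exists.

**Assumption 14.** The Jacobian $W'$ is $L$-Lipschitz on $\mathbb R^n$. There are $\ell,\sigma>0$ such that, whenever $\gamma\in\Gamma$ and $\|W(x)-\gamma\|\le2R_0$,

$$\|W'(x)\|\le\ell,\qquad\|W'(x)^T\xi\|\ge\sigma\|\xi\|\quad\text{for all }\xi\in\mathcal N(\gamma). \tag{21}$$

**Theorem 15.** *Put $\chi=\ell/\sigma+s/\delta$.*

*(i) Let $R_0>0$, let Assumption 14 hold, and put $\eta=1+LR_0/\sigma^2$. Then Algorithm 10 stops at a solution or converges to one. For $0<\varepsilon\le R_0/4$, it reaches $R_k\le\varepsilon$ within*

$$O(\chi^{20}\eta)+\log_2\log_2(R_0/\varepsilon)$$

*iterations. Each iteration uses $O(s^2\chi^9\log^2(\chi\eta))$ linear solves.*

*(ii) Let $W(x)=Mx+c$, and suppose that (21) holds for all $\gamma\in\Gamma$. Then, for every $c$, an exact solution is found with $O(s^2\chi^9\log\chi)$ linear solves by running Procedure 7 with $N=2,4,8,\dots$.*

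*The implied constants are absolute, and none of $\ell,\sigma,L,\delta$ needs to be known.*

*Proof.* (i) Since $R_k\le R_0$, every iterate is regular with constants $\sigma$ and $\tau=R_0$. So $\bar N=O(\chi)$ in Lemma 11. Take $\bar\Delta=R_0/(\eta\bar N^{12})$. Then $LC^2\bar\Delta\le1$, and $\phi_k(d)\le\frac12L\|d\|^2$ shows that this choice is admissible. Thus

$$\Delta_*=R_0/(\eta\bar N^{20}).$$

By (18), the sequence has finite length, and it either stops at a solution or has $R_k\to0$. Also by (18), at most $2\eta\bar N^{20}$ iterations have $R_k>\Delta_*$. After them, (19) gives

$$R_{k+1}\le\tfrac32LC^2R_k^2\le R_k^2/(2\Delta_*).$$

So $j$ further iterations reduce the residual to at most $2\Delta_*2^{-2^j}\le R_02^{-2^j}$. This proves the iteration bound. Each iteration makes $O(\log(\chi\eta))$ trials, and each trial uses $O(s^2\chi^9\log\chi)$ linear solves.

(ii) Take $u^0=0$, $\lambda^0=0$, $b=c$, and $J=M/\|M\|$. By Theorem 9 with $\kappa=\ell/\sigma$, a call succeeds no later than the first $N\ge20\chi$. Then $x=d/\|M\|$ solves the GCP. Summing the costs of the calls gives the bound. ∎

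## 5. Conclusion

For the GCP over a polyhedral cone, metric regularity at one accumulation point suffices for global and superlinear convergence of Algorithm 10. The result covers nonmonotone problems, redundant descriptions of the cone, and problems with more unknowns than complementarity pairs. For square problems the method eventually solves one linear system per iteration. Under Assumption 14, the total number of linear solves is doubly logarithmic in the accuracy. We have not optimized the exponents in Theorem 15, and we do not know whether the polynomial dependence on $1/\delta$ can be made logarithmic.
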